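\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\w}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the minimax lower bound for the estimation of the diffusion coefficient from discretely observed SDE paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ independent paths of a scalar diffusion be recorded at the times $k/n$ of $[0,1]$. \cite{ella2025} proved that, over a H\"older class of order $\beta$, the squared diffusion coefficient cannot be estimated faster than $(Nn)^{-\beta/(2\beta+1)}$, provided that $N=1$ and $\beta>2$, or $n\propto N^2$ and $\beta\geq4$. We give a short proof that uses no formula, expansion or pointwise estimate for the transition density. It combines Girsanov's theorem with the entropy inequality. The proof works for any given Lipschitz drift and covers both sampling schemes for every $\beta\geq1$. It also covers $n\propto N$ for $\beta\geq3/2$.
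\end{abstract}

\section{Introduction}

Let $W$ be a standard Brownian motion and let $X$ solve
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,1],\qquad X_0=x_0\in\R.
\end{equation}
The data are the values $X^j_{k/n}$, $1\leq j\leq N$, $1\leq k\leq n$, of $N$ independent copies of $X$. The function to be estimated is $\sigma^2$.

The main theorem of \cite{ella2025}, Theorem 4.1 there, bounds the minimax squared $L^2$ risk on a compact interval from below by $c(Nn)^{-2\beta/(2\beta+1)}$. Theorem 4.2 there is its counterpart on the real line. We give a simpler proof of both. The upper bounds in Section 3 of that paper are separate results, which we do not revisit.

\subsection{Motivation}

The difficulty is to show that perturbing $\sigma$ by $\eps$ costs about $\eps^2$, and not $\eps$, in Kullback divergence per observation. Girsanov's theorem does not apply directly, since it cannot change a diffusion coefficient. \cite{ella2025} therefore starts from the representation of the transition density by a Brownian bridge due to \cite{dacunha1986}. The log-likelihood is split into several terms, which are expanded by the formulas of It\^o and Taylor until the contributions of order $\eps$ cancel. A remainder linear in $\|\sigma''\|_\infty$ is left, and it causes the restrictions on $\beta$, $N$ and $n$.

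This computation can be avoided. Over one time step, the recentred process is the image of a process with unit diffusion coefficient under a map that fixes the origin and has derivative within $\eps$ of $1$. Girsanov's theorem applies to the latter process. The map adds a cost of order $\eps^2$ only, because a probability density integrates to one.

\subsection{Related works}

For a single path, the minimax rate over Besov classes goes back to \cite{hoffmann1999}. For repeated paths, \cite{ella2024} obtained upper bounds and \cite{ella2025} the lower bounds considered here. \cite{ribordy2026} treats independent paths in dimension at least two, with a bounded $C^2$ drift, an initial law with bounded density, and classes defined by wavelet approximation. One of the tools developed there is a $\chi^2$ bound between transition densities, quadratic in the perturbation and in its gradient.

The closest result to our key estimate, Lemma~\ref{lm:step}, is Theorem 3.1 of \cite{renwang2023}. It bounds the divergence between the transition laws of two diffusions in any dimension, and it could replace our lemma. Its proof draws on heat kernel estimates, a Harnack inequality and an entropy bound for Fokker--Planck equations. What we add is an elementary argument in dimension one.

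The individual devices that we use are known. Lamperti's change of variable followed by Girsanov's theorem is the usual first step towards the density formula; see \cite{backhoff2022}, who use it to find the limit of the divergence per observation. Recentring along the flow of the drift is standard for unbounded drifts \citep{delarue2010}. Inequality~\eqref{eq:triangle} below is an instance of the weak triangle inequality for relative entropy \citep[Lemma 2.1 with $p=2$]{renwang2023}. The hypotheses form Assouad's hypercube \citep[Chapter 2]{tsybakov2009}. The testing step is a version of Fano's method, written with the entropy inequality as in \cite{russo2016} and \cite{xu2017}.

\subsection{Main contributions}

\begin{enumerate}
\item We reduce the lower bound on a compact interval to one lemma with a two-step proof. Apart from basic It\^o calculus, we use only the textbook facts listed in Section~\ref{subsec:facts}. Neither the Varshamov--Gilbert lemma nor a theorem on multiple testing is needed.
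\item The same argument gives a stronger statement. The drift is any given Lipschitz function, whereas the proof in \cite{ella2025} takes $b=0$. The conditions on $\beta$, $N$ and $n$ are also weaker.
\item We deduce the bound on the real line from the same estimates, without a pointwise lower bound on the density of $X_t$.
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:framework} fixes the model and the tools. The two theorems are stated in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} comments on the scope of the method, and Section~\ref{sec:proofs} contains the proofs.

\section{Framework and assumptions}\label{sec:framework}

We fix a starting point $x_0$, an interval $I=[A,B]$ with $A<B$, and constants $\beta\geq1$, $R,L,D>0$ and $0<\kappa_0<\kappa_1$.

\begin{assumption}\label{ass:drift}
The drift $b$ is a fixed Lipschitz function on $\R$.
\end{assumption}

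\begin{assumption}\label{ass:scheme}
The integers $N,n\geq1$ satisfy $N\leq D\,n^{\min\{\beta-1/2,\;1+1/\beta\}}$.
\end{assumption}

Estimators may depend on $b$, so our bounds hold a fortiori when $b$ is unknown. With a suitable $D$, Assumption~\ref{ass:scheme} holds for every $\beta\geq1$ if $N=1$ or $n\propto N^2$. It holds for every $\beta\geq3/2$ if $n\propto N$.

\subsection{Definitions and notations}

Let $d$ be the largest integer strictly less than $\beta$. The H\"older class $\Sigma(\beta,R)$ consists of the functions $f\in C^d(\R)$ with $|f^{(d)}(x)-f^{(d)}(y)|\leq R|x-y|^{\beta-d}$ for all $x,y$. We write $\mathcal A$ for the set of functions $\sigma\in C^\infty(\R)$ that are constant outside $I$ and satisfy
\[
\kappa_0\leq\sigma\leq\kappa_1,\qquad \|\sigma'\|_\infty\leq L,\qquad \sigma^2\in\Sigma(\beta,R).
\]
For $\sigma\in\mathcal A$, the pair $(b,\sigma)$ meets the Lipschitz, ellipticity and $C^2$ conditions of \citet[Assumptions 2.1--2.3]{ella2025}. A lower bound over $\mathcal A$ is therefore a lower bound over the classes of that paper.

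An estimator $\w\sigma^2$ is a real function, jointly measurable in the data and in $x\in\R$. We denote by $P_\sigma$ the law of the data, by $\E_\sigma$ the corresponding expectation, and by $p^\sigma_t(x,\cdot)$ the law of $X_t$ when $X_0=x$. Errors are measured by
\[
\|f\|^2=\int_I f^2(x)\,dx\qquad\text{or}\qquad
\|f\|_n^2=\frac1n\sum_{k=0}^{n-1}\int_\R f^2(x)\,p^\sigma_{k/n}(x_0,dx).
\]
The second quantity depends on the true $\sigma$. Finally, $|G|$ is the Lebesgue measure of a set $G$, $\Law(Y)$ is the law of $Y$, and $\gamma_t=\mathcal N(0,t)$.

\subsection{Classical facts on the Kullback divergence}\label{subsec:facts}

Set $K(P,Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $K(P,Q)=\infty$ otherwise. The first two facts can be found in \cite{dupuis1997}.

\paragraph{Entropy inequality.} For every $P$-integrable function $f$,
\begin{equation}\label{eq:entropy}
\int f\,dP\leq K(P,Q)+\log\int e^f\,dQ.
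\end{equation}
This inequality of Donsker and Varadhan is Jensen's inequality for $\exp(f-\log(dP/dQ))$ under $P$.

\paragraph{Images and chain rule.} Applying a measurable map to $P$ and $Q$ does not increase $K(P,Q)$, so a homeomorphism preserves it. If $P$ and $Q$ are the laws of $N$ independent runs of $n$ steps of two Markov chains, with the same starting point and with kernels $p$ and $q$, then
\begin{equation}\label{eq:chain}
K(P,Q)\leq Nn\,\sup_x K\big(p(x,\cdot),q(x,\cdot)\big).
\end{equation}

\paragraph{Girsanov's theorem.} Let $\theta(s,y)$ be continuous on $[0,1]\times\R$ and Lipschitz in $y$, uniformly in $s$. If $dY_s=\theta(s,Y_s)\,ds+dW_s$ and $Y_0=0$, then for $0<t\leq1$,
\begin{equation}\label{eq:girsanov}
K(\Law(Y_t),\gamma_t)\leq\frac12\int_0^t\E\,\theta^2(s,Y_s)\,ds,\qquad
K(\gamma_t,\Law(Y_t))\leq\frac12\int_0^t\E\,\theta^2(s,W_s)\,ds.
\end{equation}
Indeed, the law of $(Y_s)_{s\leq t}$ has density $\exp(\int_0^t\theta(s,\omega_s)\,d\omega_s-\frac12\int_0^t\theta^2(s,\omega_s)\,ds)$ with respect to Wiener measure \citep[Theorem 3.5.1 and Corollary 3.5.16]{karatzas1991}. The right-hand sides of \eqref{eq:girsanov} are thus the two divergences between the path laws, and evaluation at time $t$ does not increase them.

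\section{Lower bounds on the risk of estimation}\label{sec:lower}

From now on, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $b$ and on the quantities fixed at the start of Section~\ref{sec:framework}.

\subsection{Lower bound on a compact interval}

\begin{theo}\label{thm:compact}
Under Assumptions~\ref{ass:drift} and~\ref{ass:scheme},
\[
\inf_{\w\sigma^2}\ \sup_{\sigma\in\mathcal A}\ \E_\sigma\big[\|\w\sigma^2-\sigma^2\|^2\big]\geq c\,(Nn)^{-2\beta/(2\beta+1)}.
\]
\end{theo}

The cases $N=1$, $\beta>2$ and $n\propto N^2$, $\beta\geq4$ are the two parts of Theorem 4.1 in \cite{ella2025}. As discussed there, the upper bound of \cite{ella2024} for repeated paths is obtained in a different regime, namely $n\propto N$ and $\beta>3/2$. Theorem~\ref{thm:compact} applies in that regime too.

\subsection{Lower bound on the real line}

\begin{theo}\label{thm:line}
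Under Assumptions~\ref{ass:drift} and~\ref{ass:scheme}, for $n\geq2$ and every interval $J\supset I$,
\[
\inf_{\w\sigma^2}\ \sup_{\sigma\in\mathcal A}\ \E_\sigma\big[\|\w\sigma^2-\sigma^2\one_J\|_n^2\big]\geq c\,(Nn)^{-2\beta/(2\beta+1)}.
\]
\end{theo}

The constant does not depend on $J$. Taking $I=[-1,1]$, and then $J=\R$ or $J=[-A_N,A_N]$ with $A_N\geq1$, gives both statements of Theorem 4.2 in \cite{ella2025}.

\section{Conclusion}\label{sec:conclusion}

Both theorems come from comparing the sampled diffusion with a Markov chain that has Gaussian steps. The cost of this comparison is quadratic in the perturbation of $\sigma$ and in its first derivative, plus a term due to the drift. The second derivative does not enter, which explains the wider range of parameters. The argument is one-dimensional because it relies on Lamperti's change of variable. We do not claim that Assumption~\ref{ass:scheme} is necessary.

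\section{Proofs}\label{sec:proofs}

Choose $\kappa\in(\kappa_0,\kappa_1)$. The process $X/\kappa$ has coefficients $b(\kappa\,\cdot)/\kappa$ and $\sigma(\kappa\,\cdot)/\kappa$. Passing to this process multiplies $x_0$, $I$, $R$, $\kappa_0$, $\kappa_1$ and the two losses by fixed factors. We may therefore assume that $\kappa_0<1<\kappa_1$.

\subsection{Proof of Theorem~\ref{thm:compact}}\label{subsec:proof-compact}

Let $\xi_t(x)$ be the solution of $\dot\xi_t=b(\xi_t)$ with $\xi_0=x$. The following lemma is proved in Section~\ref{subsec:proof-lemma}.

\begin{lemma}\label{lm:step}
Let $\sigma\in C^2(\R)$ be equal to $1$ outside $I$, with $\eps:=\|\sigma-1\|_\infty\leq1/8$ and $\eta:=\|\sigma'\|_\infty\leq1$. Then, for all $x\in\R$ and $0<t\leq1$,
\[
K\big(p^\sigma_t(x,\cdot),\,\mathcal N(\xi_t(x),t)\big)\leq C\,(\eps^2+t\eta^2+t^2).
\]
\end{lemma}

\subsubsection*{Construction of the hypotheses}

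Fix a smooth function $\phi:\R\to[0,1]$ with support in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For an integer $m\geq1$ and $0<\delta\leq1/8$, put $h=|I|/m$ and $\rho=\delta m^{-\beta}$. For $w\in\{-1,1\}^m$, define $\sigma_w>0$ by
\[
\sigma_w^2(x)=1+\rho\,g_w\Big(\frac{x-A}{h}\Big),\qquad g_w(u)=\sum_{k=0}^{m-1}w_k\,\phi(u-k).
\]
The summands have disjoint supports, so $\|g_w^{(j)}\|_\infty=\|\phi^{(j)}\|_\infty$ for all $j$. Hence $g_w\in\Sigma(\beta,C)$ and, by scaling,
\[
\sigma_w^2\in\Sigma(\beta,C\delta),\qquad \|\sigma_w-1\|_\infty\leq\delta m^{-\beta},\qquad \|\sigma_w'\|_\infty\leq C\delta m^{1-\beta}.
\]
Since $\beta\geq1$, we can fix $\delta$, independently of $m$, so that every $\sigma_w$ belongs to $\mathcal A$ and satisfies the conditions of Lemma~\ref{lm:step}.

Let $Q$ be the law of $N$ independent runs of $n$ steps of the chain that starts at $x_0$ and has kernel $\mathcal N(\xi_{1/n}(x),1/n)$. Put $r=(Nn)^{1/(2\beta+1)}$. For $m\geq r$, inequality~\eqref{eq:chain} and the lemma give
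\[
K(P_{\sigma_w},Q)\leq CNn\Big(r^{-2\beta}+\frac{r^{2-2\beta}}{n}+\frac1{n^2}\Big)
=Cr\Big(1+\frac{r^2}{n}+\frac{N}{nr}\Big).
\]
The ratios
\[
\frac{r^2}{n}=\Big(\frac{N}{n^{\beta-1/2}}\Big)^{2/(2\beta+1)}\qquad\text{and}\qquad
\frac{N}{nr}=\Big(\frac{N}{n^{1+1/\beta}}\Big)^{2\beta/(2\beta+1)}
\]
are bounded by Assumption~\ref{ass:scheme}. Thus $K(P_{\sigma_w},Q)\leq C_1r$ for a constant $C_1\geq1$. We take $m=\lceil4C_1r\rceil$ and obtain
\begin{equation}\label{eq:calibration}
\max_wK(P_{\sigma_w},Q)\leq\frac m4,\qquad \rho^2\geq c\,(Nn)^{-2\beta/(2\beta+1)}.
\end{equation}

\subsubsection*{Conclusion}

Draw $w$ uniformly from $\{-1,1\}^m$, and then draw the data from $P_{\sigma_w}$. Let $\Pi$ be the joint law. Let $\Pi_0$ be the law under which $w$ is uniform and the data are drawn from $Q$ independently of $w$. Then $K(\Pi,\Pi_0)=2^{-m}\sum_wK(P_{\sigma_w},Q)\leq m/4$.

Let $\w w\in\{-1,1\}^m$ be any measurable function of the data. Under $\Pi_0$, the products $w_k\w w_k$ are independent uniform signs. So \eqref{eq:entropy} yields
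\[
\E_\Pi\sum_kw_k\w w_k\leq\frac m4+m\log\cosh1\leq\frac{3m}4.
\]
Since $\sum_kw_k\w w_k=m-2\,\#\{k:\w w_k\neq w_k\}$, at least $m/8$ signs are wrong on average.

Given an estimator $\w\sigma^2$, consider the random set
\[
\mathcal E=\{x\in I:\ |\w\sigma^2(x)-\sigma_w^2(x)|\geq\rho\}.
\]
Fix $u\in[1/4,3/4]$ and put $z_k=A+(k+u)h$, so that $\sigma_w^2(z_k)=1+\rho w_k$. Set $\w w_k=1$ if $\w\sigma^2(z_k)\geq1$, and $\w w_k=-1$ otherwise. If $\w w_k\neq w_k$, then $z_k\in\mathcal E$. Integrating over $u$, we get
\begin{equation}\label{eq:errorset}
\E_\Pi|\mathcal E|\geq h\int_{1/4}^{3/4}\E_\Pi\,\#\{k:A+(k+u)h\in\mathcal E\}\,du\geq\frac{hm}{16}=\frac{|I|}{16}.
\end{equation}
The maximal risk over $\mathcal A$ is therefore at least $\E_\Pi\|\w\sigma^2-\sigma_w^2\|^2\geq\rho^2|I|/16$. The theorem follows from \eqref{eq:calibration}.\qed

\subsection{Proof of Lemma~\ref{lm:step}}\label{subsec:proof-lemma}

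\paragraph{Reduction to a unit diffusion coefficient.} Let $X$ start at $x$, write $\xi_s=\xi_s(x)$, and set
\[
S(z)=\int_0^z\frac{du}{\sigma(u)},\qquad Y_s=S(X_s)-S(\xi_s),\qquad F_s(y)=S^{-1}\big(y+S(\xi_s)\big)-\xi_s.
\]
Since $(S^{-1})'=\sigma\circ S^{-1}$, we have
\begin{equation}\label{eq:F}
X_s=\xi_s+F_s(Y_s),\qquad F_s(0)=0,\qquad |F_s'-1|\leq\eps.
\end{equation}
It\^o's formula gives $dY_s=\theta(s,Y_s)\,ds+dW_s$ with $Y_0=0$, where
\[
\theta(s,y)=\frac b\sigma\big(\xi_s+F_s(y)\big)-\frac b\sigma(\xi_s)-\frac12\,\sigma'\big(\xi_s+F_s(y)\big).
\]
As $\sigma'$ vanishes outside $I$, the function $b/\sigma$ has Lipschitz constant at most $2\,\mathrm{Lip}(b)+2\sup_I|b|$. Hence $|\theta(s,y)|\leq C|y|+\eta$, uniformly in $x$. By Gronwall's lemma, $|Y_s|\leq C(s+\sup_{u\leq s}|W_u|)$, and so $\E Y_s^2\leq Cs$ for $s\leq1$. The function $\sigma'$ is Lipschitz, so \eqref{eq:girsanov} applies to $\theta$ and gives
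\begin{equation}\label{eq:Y}
K(\Law(Y_t),\gamma_t)+K(\gamma_t,\Law(Y_t))\leq C\,(t\eta^2+t^2).
\end{equation}

\paragraph{Cost of the change of variable.} Let $\nu$ be the image of $\gamma_t$ under $F_t^{-1}$. Then $d\nu=e^{-\ell}\,d\gamma_t$, where
\[
\ell(y)=\frac{F_t(y)^2-y^2}{2t}-\log F_t'(y).
\]
By \eqref{eq:F}, $|F_t(y)-y|\leq\eps|y|$ and $|\log F_t'|\leq2\eps$. Hence $|\ell(y)|\leq2\eps(1+y^2/t)$, and in particular $\ell(Y_t)$ is integrable. The homeomorphism $\xi_t+F_t$ sends $\Law(Y_t)$ to $p_t^\sigma(x,\cdot)$ and $\nu$ to $\mathcal N(\xi_t,t)$. Using \eqref{eq:entropy} in the last step, we obtain
\begin{equation}\label{eq:triangle}
\begin{aligned}
K\big(p_t^\sigma(x,\cdot),\mathcal N(\xi_t,t)\big)=K(\Law(Y_t),\nu)&=K(\Law(Y_t),\gamma_t)+\E\,\ell(Y_t)\\
&\leq2K(\Law(Y_t),\gamma_t)+\log\int e^\ell\,d\gamma_t.
\end{aligned}
\end{equation}
Now $\int e^{-\ell}\,d\gamma_t=1$, which removes the term of order $\eps$. Indeed, from $\log a\leq a-1$, $e^v+e^{-v}-2\leq v^2e^{|v|}$ and $\eps\leq1/8$,
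\[
\log\int e^\ell\,d\gamma_t\leq\int\big(e^\ell+e^{-\ell}-2\big)\,d\gamma_t
\leq4\eps^2\int(1+z^2)^2e^{(1+z^2)/4}\,\gamma_1(dz)=C\eps^2.
\]
Inserting this bound and \eqref{eq:Y} into \eqref{eq:triangle} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:line}}

We keep $\sigma_w$, $\rho$, $\Pi$ and $\mathcal E$ from Section~\ref{subsec:proof-compact}. We use the notation of Section~\ref{subsec:proof-lemma} with $\sigma=\sigma_w$ and $x=x_0$.

Let $t\in[1/2,1]$, let $G\subset I$ be a Borel set, and put $G'=S(G)-S(\xi_t)$. Then $X_t\in G$ if and only if $Y_t\in G'$. Since $1/2\leq S'\leq2$, we have $|G'|\geq|G|/2$, and $G'$ lies in a bounded interval that depends only on $b$, $x_0$ and $I$. Hence $\gamma_t(G')\geq c_2|G|$. By \eqref{eq:Y}, we also have $K(\gamma_t,\Law(Y_t))\leq C_2$. The positive constants $c_2$ and $C_2$ do not depend on $m$, $w$, $t$ or $G$.

For $\lambda>0$, inequality~\eqref{eq:entropy} for the pair $(\gamma_t,\Law(Y_t))$ and $f=\lambda\one_{G'}$ gives
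\[
\lambda c_2|G|\leq C_2+\log\big(1+e^\lambda p_t^{\sigma_w}(x_0,G)\big)\leq C_2+e^\lambda p_t^{\sigma_w}(x_0,G).
\]
This holds for every $w$ and $G$, so we may take $G=\mathcal E$ and integrate with respect to $\Pi$. With $\lambda=16(C_2+1)/(c_2|I|)$, inequality~\eqref{eq:errorset} yields
\[
\E_\Pi\,p_t^{\sigma_w}(x_0,\mathcal E)\geq e^{-\lambda},\qquad t\in[1/2,1].
\]
For $n\geq2$, at least $n/3$ of the indices $k\in\{0,\dots,n-1\}$ satisfy $k/n\geq1/2$. Since $\mathcal E\subset I\subset J$,
\[
\sup_{\sigma\in\mathcal A}\E_\sigma\big[\|\w\sigma^2-\sigma^2\one_J\|_n^2\big]
\geq\frac{\rho^2}{n}\sum_{k=0}^{n-1}\E_\Pi\,p_{k/n}^{\sigma_w}(x_0,\mathcal E)\geq\frac{e^{-\lambda}}3\,\rho^2.
\]
The theorem follows from \eqref{eq:calibration}.\qed

\end{document}
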